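\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\reset}{\texttt{RESET}}
\newcommand{\Reg}{\mathrm{Reg}}
\allowdisplaybreaks

\title{On the Cost of Irrecoverability:\\ Minimax Regret in Markov Decision Processes with Limited Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret guarantees for average reward reinforcement learning usually assume that every mistake can be undone. We remove this assumption. The learner faces an arbitrary finite Markov decision process, which may contain unmarked traps, and it may be reset to the initial state at most $K$ times in $T$ steps. We show that the minimax regret against the optimal gain of the initial state is
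\[
\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{HSAT}+\frac{SAT}{K+1}\Big\}\Big),
\]
where $S$ and $A$ are the numbers of states and actions, and $H$ is a known bound on the bias span of an optimal policy. The upper bound holds for all $T$ and $K$, with high probability, for a polynomial-time algorithm. The lower bound holds once $S$ is at least logarithmic in $K$.

More generally, the reward level of an informed policy that uses $k$ starts can be learned with $\widetilde O(kSA)$ resets, and the factor $SA$ is necessary. When resets cannot improve the optimal gain, $\widetilde O(SA)$ resets give the minimax rate of communicating environments, while a constant fraction of $SA$ resets still leaves linear regret. The upper bound extends to finite model classes of bounded eluder dimension.
\end{abstract}

\section{Introduction}

An agent that learns by trial and error will sometimes make an error that it cannot repair. A robot falls over, or a part drops off the table, and no later choice of actions restores the rewards that were available before. The Markov decision process (MDP) of such an environment is \emph{multichain}. The regret theory of reinforcement learning (RL) has mostly set these environments aside. If one of two untried actions leads to a trap, then no learner has sublinear regret. In practice an operator steps in and resets the system, and these interventions are expensive.

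Dai \cite[Chapter 4]{Dai23} proposed to treat the reset as an action and to measure the safety of a learner by the number of resets it takes. That thesis asks for a theory of regret over both starts and steps, suspects a lower bound that grows with the number of subchains, and reports experiments with a modified \texttt{UCRL2}. It gives no guarantee on regret or resets.

We determine the tradeoff between the two. With a budget of $K$ resets, the minimax regret over arbitrary finite MDPs is
\begin{equation}\label{eq:rate}
\min\Big\{T,\ \sqrt{HSAT}+\frac{SAT}{K+1}\Big\}
\end{equation}
up to logarithmic factors (Theorem~\ref{thm:minimax}). The first term of the sum is the familiar rate for communicating MDPs, so the second term is the whole cost of irrecoverability. The bound involves no diameter, absorption time or smallest transition probability.

The decay in $K$ is faster than estimation would suggest. Suppose two actions lead to a rewarding absorbing state with probabilities $\frac12\pm\varepsilon$, and to a trap otherwise. Telling them apart takes order $\varepsilon^{-2}$ starts. By \eqref{eq:rate}, order $\varepsilon^{-1}$ starts are enough to \emph{earn} within $\varepsilon$ of the optimal gain, in every MDP.

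The reason is that the gain of the current state is a martingale under a fixed policy. With probability of order $\varepsilon$ it never drops by more than $\varepsilon$. An informed agent can therefore secure nearly the optimal gain by abandoning about $1/\varepsilon$ unlucky runs. Our main task is to show that ignorance multiplies this number by only $\widetilde O(SA)$.

After the definitions (Section~\ref{sec:prelim}), we encode the rewards and the survival of a policy in one potential (Section~\ref{sec:cert}). We then learn against such potentials when resets have a price (Section~\ref{sec:priced}), and convert the price into a budget (Section~\ref{sec:rates}). Lower bounds follow in Section~\ref{sec:lower}. Section~\ref{sec:additional} treats unnecessary resets and large state spaces.

This work makes three contributions:
\begin{itemize}
\item We give an algorithm that competes with any stationary policy that uses $k$ starts, while taking $\widetilde O(kSA)$ resets (Theorem~\ref{thm:match}).
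\item We derive the upper bound \eqref{eq:rate} and prove lower bounds that match both of its terms (Theorem~\ref{thm:minimax}).
\item We show that the algorithm does not reset in a region from which it can return to the initial state quickly by itself (Proposition~\ref{pro:noreset}).
\end{itemize}
All proofs are in Appendix~\ref{sec:proofs}. We have not tried to optimize the constants.

\section{Related works}

For communicating MDPs of diameter $D$, Jaksch, Ortner and Auer \cite{JOA10} proved an upper bound of $\widetilde O(DS\sqrt{AT})$ and a lower bound of $\Omega(\sqrt{DSAT})$. The diameter can be replaced by the maximum expected hitting cost \cite{DW19} or by the bias span \cite{BT09,FPLO18}. The rate $\widetilde O(\sqrt{HSAT})$ is attained for large $T$ in \cite{ZJ19,BZ24}. With known $H$, Zamir, Zurek and Chen \cite{ZZC26} obtain $\widetilde O(\sqrt{HSAT}+HS^2A)$. All of these bounds need the optimal gain to be the same in every state. The guarantee of \cite{FPL18} for non-communicating MDPs concerns the communicating part of the state space.

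The closest guarantee on resets that we know is due to Nguyen and Cheng \cite{NC23}. Their model is episodic, a reset is triggered automatically at a bad state, and some policy is assumed to avoid all resets. They bound regret and resets by the square root of the number of episodes, and suggest a non-episodic formulation as future work. In our model the learner must infer that it is trapped, and even the optimal policy may be trapped with high probability. Empirical methods for reducing resets include \cite{EGIL18}.

Other works handle irreversible dynamics with outside information, such as simulated rollouts \cite{MMOM19} or a mentor \cite{Kos19,PLZR26}. Our learner has neither. Horizon-free episodic RL also counts starts, and achieves an average loss of $\widetilde O(\sqrt{SA/K})$ over $K$ episodes for large $K$ \cite{ZZFD26}. There every episode counts equally, whereas our learner decides how long each run lasts.

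The bounds above do not yield \eqref{eq:rate} by a direct reduction. Charging $T/K$ per reset can raise the bias span to order $T/K$, and a span-based bound then gives only $T\sqrt{SA/K}$. Moreover, an additive term such as $HS^2A$ is not of lower order here. In our reduction it would become $S^2AT/K$.

Our proofs use several known ideas. Potentials as reward shaping are from \cite{NHR99}, and optimism under a span constraint is from \cite{BT09,FPLO18}. Negative quadratic terms are a standard route to fast rates \cite{LRS15}. To get linear dependence on $S$ we combine the leave-one-out device of \cite{AKY20} with the union bound over sample count profiles of \cite{ZCLD24}. The latter relies on the layers of a finite horizon MDP to order the data. We have no layers, so we discard data at random times and order it by the time of discarding. This is in the spirit of resampling arguments such as \cite{MT10}. Trading knowledge for extra attempts is familiar from auction theory \cite{BK96}.

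\section{Preliminaries}\label{sec:prelim}

\subsection{Markov decision processes with resets}

An MDP has a finite state space $\cS$ of size $S\ge2$, a finite action space $\cA$ of size $A\ge2$, and an initial state $s_0$. Taking action $a$ at state $s$ produces an \emph{outcome} $(R,S')\in[0,1]\times\cS$, a reward and a next state, drawn from an unknown law $\nu_{s,a}$. We write $\E_{s,a}$ for the expectation under this law. We make no assumption on the transition structure.

As in \cite{Dai23}, an extra action $\reset\notin\cA$ takes one step, pays zero and leads to $s_0$. The interaction $(S_t,A_t,R_t)_{0\le t<T}$ starts at $s_0$ and lasts a known number $T\ge2$ of steps. For a failure probability $\delta\in(0,1)$ we set
\[
\ell:=\log(2SAT/\delta).
\]
The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ell$, with $\delta=1/T$ for statements in expectation.

A \emph{policy} is a map $\pi:\cS\to\cA\cup\{\reset\}$. It is \emph{reset-free} if its values lie in $\cA$. A reset-free policy with transition matrix $P^\pi$ and mean rewards $\bar r^\pi$ has a gain $g^\pi$ and a bias $b^\pi$, which satisfy \cite[Section 8.2]{Put94}
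\begin{equation}\label{eq:eval}
g^\pi=P^\pi g^\pi,\qquad g^\pi+b^\pi=\bar r^\pi+P^\pi b^\pi .
\end{equation}
Let $\cS^\pi$ be the set of states reachable from $s_0$ under $\pi$, including $s_0$, and define
\[
H^\pi:=\max\Big\{1,\ \max_{\cS^\pi}b^\pi-\min_{\cS^\pi}b^\pi\Big\},\qquad
\Delta^\pi:=\max_{\cS^\pi}g^\pi-g^\pi(s_0)\in[0,1].
\]
The constant $\Delta^\pi$ measures how much a lucky run of $\pi$ can exceed an average run.

\subsection{Problem statement}

Let $g^*$ be the largest value of $g^\pi(s_0)$ over reset-free policies, and call a maximizer \emph{optimal}. The \emph{regret} is
\[
\Reg:=Tg^*-\sum_{t<T}R_t .
\]
The benchmark does not fall when the learner is trapped. We want to minimize regret while never taking more than $K$ resets.

\begin{defn}[Minimax regret]
For $H\ge1$, let $\mathfrak R(S,A,H,T,K):=\inf\sup\E[\Reg]$. The infimum is over algorithms that take at most $K$ resets. The supremum is over MDPs with $S$ states and $A$ actions in which some optimal policy has $H^\pi\le H$.
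\end{defn}

Following \cite{Dai23}, we call an MDP \emph{hazardous} if allowing resets does not increase the optimal gain of $s_0$. We treat this as a special case.

\subsection{Informed policies that reset}

We shall also compete with policies that reset. Two constants describe them.

\begin{defn}[Number of starts]
Let $\tau:=\inf\{t\ge0:\pi(S_t)=\reset\}$. The \emph{number of starts} of $\pi$ is
\[
k(\pi):=T\big/\,\E^\pi_{s_0}[\min\{\tau,T\}]\in[1,\infty].
\]
\end{defn}

This is the time horizon divided by the mean length of a run. If $\pi$ lasts $T$ steps without a reset with probability at least $p$, then $k(\pi)\le1/p$.

\begin{defn}[Sustained level]
A policy $\pi$ \emph{sustains level $\theta\in[0,1]$ at cost $H\ge1$} if there is a potential $\varphi:\cS\to[0,H]$ such that
\[
\E_{s,\pi(s)}\big[R+\varphi(S')-\varphi(s)\big]\ge\theta\qquad\text{whenever }\pi(s)\ne\reset .
\]
\end{defn}

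\begin{rem}
The left side is the mean shaped reward of \cite{NHR99}. The condition implies that the expected sum of $\theta-R_t$ over a run, stopped at any bounded stopping time, is at most $H$. The maximum expected hitting cost \cite{DW19} measures a similar shortfall from the largest possible reward.
\end{rem}

\section{Main results}

\subsection{Certificates}\label{sec:cert}

A reset-free policy earns its gain only on average over runs. Resetting the unlucky runs turns this average into a sustained level.

\begin{lem}[Abandoning unlucky runs]\label{lem:gain}
For every reset-free policy $\pi$ and real $k>1$, there is a policy $\pi'$ with $k(\pi')\le k$ that sustains level $\max\{0,\,g^\pi(s_0)-\Delta^\pi/(k-1)\}$ at cost $H^\pi$.
\end{lem}

Fix a \emph{scale} $B\ge1$ and a \emph{price} $\lambda>0$ per reset. For $\theta\in[0,1]$ and $V:\cS\to[0,B]$, define the \emph{residual} of an outcome at state $s$ by
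\[
x_s^{\theta,V}(r,s'):=r-\theta+V(s')-V(s)\in[-2B,2B].
\]

\begin{defn}[Certificate]
A \emph{certificate of level $\theta\in[0,1]$} for $(B,\lambda)$ is a policy $\pi$ and a potential $w:\cS\to[0,B]$ such that at every state $s$, with $x=x_s^{\theta,w}(R,S')$,
\begin{align*}
\E_{s,\pi(s)}\Big[x-\frac{x^2}{2B}\Big]&\ge0 &&\text{if }\pi(s)\ne\reset,\\
w(s)+\theta+\lambda&\le w(s_0)&&\text{if }\pi(s)=\reset.
\end{align*}
\end{defn}

A certificate of level $0$ always exists: take $w=0$ and any reset-free policy. The quadratic term is a margin that will absorb statistical error.

\begin{lem}[Existence of certificates]\label{lem:cert}
Suppose that $\pi$ sustains level $\theta$ at cost $H$. If $B\ge100Hk(\pi)$ and $\lambda\le B/(32k(\pi))$, then there is a certificate of level $\max\{0,\ \theta-6H/B-B/T\}$.
\end{lem}

The potential adds a convex function of $\varphi$ to a convex function of the expected remaining length of the run. The second part has range of order $B$, which pays for resets. It is nearly a submartingale before the convex function is applied, so convexity supplies its quadratic margin at almost no cost in level.

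\subsection{Learning with priced resets}\label{sec:priced}

\begin{defn}[Priced learner]
An algorithm with input $(B,\lambda)$ is a \emph{priced learner of complexity $\Gamma\ge1$} if the following holds whenever a certificate of level $\theta$ exists. With probability at least $1-\delta/T$, for all $n\le T$,
\begin{equation}\label{eq:priced}
\sum_{t<n}\big(\theta-R_t+\lambda\mathbf 1[A_t=\reset]\big)\le\Gamma B .
\end{equation}
\end{defn}

Our priced learner stores one \emph{batch} $\cD(s,a)$ of past outcomes for each pair $(s,a)\in\cS\times\cA$. It uses the grids $\Theta:=\{0,1/T,\dots,1\}$ and $\cG:=\{0,B/T,\dots,B\}$, and the function
\[
\psi(x):=x-\frac{x^2}{4B},
\]
which is increasing on $[-2B,2B]$. Given $\theta\in\Theta$ and $V\in\cG^{\cS}$, an action $a\in\cA$ is \emph{plausible} at $s$ if
\begin{equation}\label{eq:plausible}
\sum_{(r,s')\in\cD(s,a)}\psi\big(x_s^{\theta,V}(r,s')\big)\ge-54B\ell .
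\end{equation}
The action $\reset$ is plausible at $s$ if $V(s)+\theta+\lambda\le V(s_0)$. The pair $(\theta,V)$ is \emph{feasible} if every state has a plausible action. The \emph{plan} is the feasible pair with the largest $\theta$ and, for that $\theta$, the pointwise largest $V$.

\begin{lem}[Structure of plans]\label{lem:plan}
The plan exists and is computable in time polynomial in $S$, $A$ and $T$. For each state $s$, it belongs to a list of at most $(T+1)^2$ pairs that is determined by the batches at states other than $s$.
\end{lem}

\begin{algorithm}[ht]
\caption{Priced learner with random refreshing}\label{alg:priced}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} scale $B$, price $\lambda$.
\STATE Start with empty batches and compute the plan.
\FOR{each step, with current state $s$}
\STATE Take an action $a$ that is plausible at $s$ for the plan, and record the outcome.
\IF{$a\ne\reset$}
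\STATE With probability $1/(16|\cD(s,a)|+1)$, \emph{refresh} the pair: replace $\cD(s,a)$ by all outcomes of $(s,a)$ recorded since its last refresh (or since the start), and recompute the plan.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Complexity of the priced learner]\label{thm:priced}
Algorithm~\ref{alg:priced} is a priced learner of complexity $\Gamma=18000\,SA\,\ell^2$.
\end{thm}

The difficulty is that the plan may overfit a batch. A union bound over all potentials would cost a factor $S$ for each batch. However, a discarded batch plays no part in the computation of later plans. Together with Lemma~\ref{lem:plan}, this controls the total overfit at the moments of discarding. Since these moments are random, they are a fair sample of all the moments at which a batch is used.

\subsection{Rates of regret}\label{sec:rates}

A price does not enforce a budget, because a learner that earns more than $\theta$ can spend the surplus on resets. By \eqref{eq:priced}, though, many resets imply that a surplus has been earned. Algorithm~\ref{alg:budget} spends this surplus on doubling the price.

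\begin{algorithm}[ht]
\caption{Learning with a budget of resets}\label{alg:budget}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} scale $B\ge1$, real $k\ge1$, a priced learner of complexity $\Gamma$.
\STATE Set $J\leftarrow\lceil\log_2T\rceil+1$ and $Q\leftarrow\lceil64k(\Gamma+1)\rceil$.
\FOR{stage $j=0,\dots,J-1$, until time $T$ is reached}
\STATE Set $B_j\leftarrow2^jB$ and $\lambda_j\leftarrow B_j/(32k)$.
\STATE Run a fresh copy of the priced learner on $(B_j,\lambda_j)$ until it has taken $Q$ resets.
\ENDFOR
\STATE If time remains, take arbitrary actions in $\cA$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Matching an informed policy]\label{thm:match}
Algorithm~\ref{alg:budget} always takes at most $JQ=O(k\Gamma\log T)$ resets. Suppose that some policy $\pi$ sustains level $\theta$ at cost $H$, with $k(\pi)\le k$ and $100Hk(\pi)\le B$. Then with probability at least $1-\delta$,
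\[
T\theta-\sum_{t<T}R_t\le(\Gamma+1)B+\frac{6HT}{B}.
\]
\end{thm}

With Algorithm~\ref{alg:priced} and $B=\max\{100Hk,\sqrt{HT/\Gamma}\}$, the learner takes $\widetilde O(kSA)$ resets and falls short of $T\theta$ by $\widetilde O(\sqrt{HSAT}+kHSA)$. The level $\theta$ may exceed $g^*$. This covers policies that retry a gamble and policies that reset for periodic maintenance. Lemma~\ref{lem:gain} now gives a bound against reset-free policies.

\begin{cor}[Regret over starts and steps]\label{cor:regret}
Let $k\ge2$ and $B\ge1$. For every reset-free policy $\pi$, with probability at least $1-\delta$, Algorithm~\ref{alg:budget} satisfies
\[
Tg^\pi(s_0)-\sum_{t<T}R_t\le(\Gamma+1)B+\frac{206H^\pi T}{B}+\frac{2\Delta^\pi T}{k}.
\]
\end{cor}

\begin{rem}
The bound holds with high probability, even when most runs of $\pi$ itself earn far less than $Tg^\pi(s_0)$.
\end{rem}

\subsection{Lower bounds and the minimax rate}\label{sec:lower}

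The first construction places a combination lock behind a gate that opens with probability $q$. A related construction for stochastic shortest paths appears in \cite{CTPL22}.

\begin{thm}[Lower bound over starts]\label{thm:lock}
Let $m\ge1$ be an integer, $S\ge18m$, $q\in(0,1]$ and $(K+1)q\le SA/48$. Put $H_m:=m(1+\log_2S)+1$. For every algorithm that takes at most $K$ resets, there is an MDP with $S$ states and $A$ actions in which:
\begin{enumerate}
\item $g^*=q$, and the bias of an optimal policy has span at most $H_m$ over all states;
\item a policy with $k(\pi)\le1/q$ sustains level $1$ at cost $H_m$;
\item with probability at least $1-2^{-m}$, the algorithm collects no reward.
\end{enumerate}
\end{thm}

Taking $m=1$ and $q=1/k$ shows that the $\widetilde O(kSA)$ resets of Theorem~\ref{thm:match} are optimal up to logarithms. These MDPs have only two subchains. The number of starts required can thus be much larger than the number of subchains, which is the lower bound suspected in \cite{Dai23}.

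The second construction makes each two-state gadget of \cite{JOA10} into a subchain. The form of its conclusion is analogous to the Pareto regret frontier for bandits \cite{Lat15}.

\begin{thm}[Lower bound over steps]\label{thm:steps}
Let $S\ge48$, $H\ge2+2\log_2S$ and $\rho>0$. There are MDPs $M_0,\dots,M_d$ with $S$ states and $A$ actions such that:
\begin{enumerate}
\item in each of them, the bias of an optimal policy has span at most $H$ over all states;
\item in $M_0$, an optimal policy has $H^\pi=1$;
\item any algorithm with $\E[\Reg]\le\rho$ in $M_0$ has $\E[\Reg]\ge c\min\{T,\,HSAT/\rho\}$ in some $M_j$, however many resets it takes. Here $c>0$ is an absolute constant.
\end{enumerate}
\end{thm}

Taking $\rho$ of order $\Gamma B$ shows that the tradeoff between the first two terms of Corollary~\ref{cor:regret} is necessary. In particular, no single algorithm has regret $\widetilde O(\sqrt{H^\pi SAT})$ for all values of $H^\pi$. We can now state the main theorem.

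\begin{thm}[Minimax regret with limited resets]\label{thm:minimax}
Let $H\ge1$ and $0\le K\le T$. There are absolute constants $C,c>0$ such that the following hold.
\begin{enumerate}
\item A polynomial-time algorithm that knows $H$ takes at most $K$ resets and, in every MDP with an optimal policy satisfying $H^\pi\le H$, has with probability at least $1-\delta$
\[
\Reg\le C\ell\sqrt{HSAT}+C\ell^3\,\frac{SAT}{K+1}.
\]
\item If $S\ge24\log_2(4K+4)$, then with $H_*:=(1+\log_2S)\log_2(4K+4)+1$,
\[
\mathfrak R(S,A,H,T,K)\ge c\,\min\Big\{1,\frac{H}{H_*}\Big\}\min\Big\{T,\ \sqrt{HSAT}+\frac{SAT}{K+1}\Big\}.
\]
Hence $\mathfrak R$ equals \eqref{eq:rate} up to logarithmic factors.
\item In hazardous MDPs, the second term of part 1 can be dropped once $K\ge CSA\ell^3$. If $S\ge18$ and $K+1\le SA/48$, every algorithm with at most $K$ resets has $\E[\Reg]\ge T/2$ in some hazardous MDP whose optimal policy has $H^\pi\le2+\log_2S$.
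\end{enumerate}
\end{thm}

The budget needed for regret $\widetilde O(\sqrt{HSAT})$ is therefore $\widetilde\Theta(\sqrt{SAT/H})$ in general and $\widetilde\Theta(SA)$ in hazardous MDPs, in the range where this regret is nontrivial and the lower bounds apply.

\section{Additional results}\label{sec:additional}

\subsection{Unnecessary resets}

In the experiments of \cite{Dai23}, the modified \texttt{UCRL2} never reset inside the optimal subchain. Our algorithm provably has a property of this kind.

\begin{pro}[No resets where return is quick]\label{pro:noreset}
Let $U\subseteq\cS$ contain $s_0$. Suppose that some reset-free policy never leaves $U$, and reaches $s_0$ from each state of $U$ within $D\ge1$ steps in expectation. If $200kD\le B\le T$, then with probability at least $1-\delta$, Algorithm~\ref{alg:budget} run with Algorithm~\ref{alg:priced} never resets at a state of $U$.
\end{pro}

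In particular, with high probability it takes no resets at all in a communicating MDP of diameter at most $B/(200k)$.

\subsection{Large state spaces}

Theorem~\ref{thm:match} and Corollary~\ref{cor:regret} depend on the size of the MDP only through $\Gamma$. Suppose that the true MDP lies in a known finite class $\cM$ of MDPs on $\cS\times\cA$. For a state-action pair $z$, let $h_z(M,M'):=1-\int\sqrt{d\nu^M_z\,d\nu^{M'}_z}$ be the squared Hellinger distance between outcome laws. For a sequence of pairs $z_0,\dots,z_{T-1}$, put
\[
\sigma_t:=\max_{M,M'\in\cM}\frac{h_{z_t}(M,M')}{1+\sum_{i<t}h_{z_i}(M,M')},\qquad
d(\cM):=\max_{z_0,\dots,z_{T-1}}\sum_{t<T}\sigma_t .
\]
Resets have $h_z=0$. The number $d(\cM)$ is the Hellinger version of the generalized eluder dimension \cite{RV13,AJZ23}.

\begin{thm}[Model classes]\label{thm:class}
There is a priced learner of complexity $\Gamma=310\,(d(\cM)+1)\log(3T|\cM|/\delta)$. Consequently, if an optimal policy has $H^\pi\le H$ for a known $H$, then a learner with at most $K$ resets has, with probability at least $1-\delta$,
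\[
\Reg=O\Big(\sqrt{H\Gamma T}+\frac{\Gamma T\log T}{K+1}\Big).
\]
\end{thm}

This learner combines optimistic maximum likelihood \cite{LNSJ23} with rare switching \cite{KSWY21}. We make no claim about its running time.

\section{Discussions}

The results separate two kinds of danger. If an informed agent can reach the best subchain without taking any risk, then traps cost a learner $\widetilde\Theta(SA)$ resets and leave its regret rate unchanged. If the best policy has to gamble, then regret and resets trade off inversely, with product $\widetilde\Theta(SAT)$, until the regret reaches $\sqrt{HSAT}$.

Our guarantee concerns the rewards collected while learning. It does not produce a policy that is near-optimal from a fresh start, and the example in the introduction shows that this can require many more starts. The logarithmic factors are not tight. We also have not determined the expected regret when $S$ is smaller than order $\log K$, although Theorem~\ref{thm:lock} with $m=1$ still gives a lower bound in probability there. Finally, it would be useful to know when $SA$ can be replaced by the number of irreversible actions in the reset bound.

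\appendix
\section{Detailed proofs}\label{sec:proofs}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$. For a function $f$ on states and a transition from $s$ to $S'$, we write $\partial f:=f(S')-f(s)$.

\subsection{Proof of Lemma~\ref{lem:gain}}

\begin{proof}
Let $\theta$ be the stated level, $g_0:=g^\pi(s_0)$, $\Delta:=\Delta^\pi$ and $G:=\{s\in\cS^\pi:g^\pi(s)\ge\theta\}$. Let $\pi'$ follow $\pi$ on $G$ and reset elsewhere. Take $\varphi:=b^\pi-\min_{\cS^\pi}b^\pi$ on $\cS^\pi$ and $\varphi:=0$ elsewhere. By \eqref{eq:eval}, the mean shaped reward at $s\in G$ is $g^\pi(s)\ge\theta$. So $\pi'$ sustains $\theta$ at cost $H^\pi$.

Under $\pi$, the process $g^\pi(S_t)$ is a martingale bounded above by $g_0+\Delta$. If $\Delta=0$ it is constant, and if $\theta=0$ then $G=\cS^\pi$. In both cases $\pi'$ never resets and $k(\pi')=1$. Otherwise let $\tau$ be the exit time from $G$ and $p:=\Prob[\tau>T]$. Optional stopping at $\min\{\tau,T\}$ gives
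\[
g_0\le p\,(g_0+\Delta)+(1-p)\Big(g_0-\frac{\Delta}{k-1}\Big).
\]
Hence $p\ge1/k$ and $k(\pi')\le k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}

\begin{proof}
Let $\theta':=\theta-6H/B-B/T$. We may assume $\theta'>0$. Define $u(s):=\E_s^\pi[\min\{\tau,T\}]/T\in[0,1]$. Then $u(s_0)=1/k(\pi)$, and $u(s)=0$ where $\pi$ resets. At any other state, conditioning on the first step gives $\E[\partial u]\ge-1/T$. Set
\[
w:=w_1+w_2,\qquad w_1:=\varphi+\frac{2\varphi^2}{B},\qquad w_2:=\frac{B}{16}(u+u^2).
\]
Since $H\le B/100$, we have $0\le w_1\le1.02H$ and $0\le w\le B$.

Suppose $\pi(s)=\reset$. Using $1.02H+1\le3H\le B/(32k(\pi))$, we get
\[
w(s)+\theta'+\lambda\le1.02H+1+\frac{B}{32k(\pi)}\le\frac{B}{16k(\pi)}\le w(s_0).
\]

Suppose $\pi(s)\ne\reset$. Expanding the squares,
\[
\partial w_1=\Big(1+\frac{4\varphi(s)}{B}\Big)\partial\varphi+\frac2B(\partial\varphi)^2,\qquad
\partial w_2=\frac B{16}\Big((1+2u(s))\,\partial u+(\partial u)^2\Big).
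\]
Since $\E[\partial\varphi]\ge\theta-\E[R]\ge-1$, the residual $x=R-\theta'+\partial w_1+\partial w_2$ satisfies
\[
\E[x]\ge\theta-\theta'-\frac{4H}B-\frac{3B}{16T}+\frac2B\E[(\partial\varphi)^2]+\frac B{16}\E[(\partial u)^2].
\]
Also $|R-\theta'|\le1$, $|\partial w_1|\le1.04|\partial\varphi|$ and $|\partial w_2|\le\frac{3B}{16}|\partial u|$. Therefore
\[
\frac{x^2}{2B}\le\frac{3}{2B}\Big(1+(\partial w_1)^2+(\partial w_2)^2\Big)
\le\frac3{2B}+\frac2B(\partial\varphi)^2+\frac B{16}(\partial u)^2 .
\]
Subtracting, $\E[x-x^2/(2B)]\ge\theta-\theta'-4H/B-3/(2B)-3B/(16T)\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plan}}

\begin{proof}
Fix $\theta$. Since $\psi$ is increasing, plausibility has the following monotonicity property.
\begin{quote}
(M) If $W\ge V$ and $W(s)=V(s)$, then every action plausible at $s$ for $V$ is plausible at $s$ for $W$.
\end{quote}
By (M), the pointwise maximum of two feasible potentials is feasible. So a largest one exists whenever any exists. The pair $(0,0)$ is feasible, so the plan exists.

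To compute the largest potential for a given $\theta$, start from $V\equiv B$. While some state has no plausible action, lower its value by one grid step. By (M), $V$ remains above every feasible potential. After at most $S(T+1)$ steps, either $V$ is feasible, or a value has dropped below zero and no feasible potential exists. Repeat for each $\theta\in\Theta$.

Now fix $s$. For $(\theta,v)\in\Theta\times\cG$, consider the potentials that take the value $v$ at $s$ and have a plausible action at every state other than $s$. This family is determined by the batches at the other states. By (M) it has a largest element $W^{\theta,v}$ if it is nonempty. The list consists of the resulting pairs $(\theta,W^{\theta,v})$.

Let $(\theta,V)$ be the plan and $W:=W^{\theta,V(s)}$. Then $W\ge V$ and $W(s)=V(s)$. By (M), $W$ also has a plausible action at $s$. So $W$ is feasible, and $W=V$ by maximality.
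\end{proof}

\subsection{Proof of Theorem~\ref{thm:priced}}\label{sec:proof-priced}

\begin{proof}
Let $\eta:=1/(18B)$, so that the threshold in \eqref{eq:plausible} is $-3\ell/\eta$. For a random variable $x$ with $|x|\le2B$, let $\mu(x):=\E[x-x^2/(8B)]$. Since $|\psi(x)|\le\frac32|x|$,
\begin{equation}\label{eq:psi}
\eta\,\psi(x)^2\le x^2/(8B).
\end{equation}
Together with $e^z\le1+z+z^2$ for $|z|\le1$, this gives
\begin{equation}\label{eq:mgf}
\E e^{\eta\psi(x)}\le e^{\eta\mu(x)},\qquad
\E e^{-\eta x}\le e^{-\eta\mu(x)},\qquad
\E e^{-\eta\psi(x)}\le e^{-\eta\E[x-x^2/(2B)]}.
\end{equation}

For each pair in $\cS\times\cA$, draw in advance an infinite sequence of independent outcomes, and an independent sequence of uniform variables for its refresh decisions. The $i$-th play of the pair uses the $i$-th entries. This does not change the law of the process. Every nonempty batch is then an interval among the first $T$ outcomes of its pair.

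Let $(\theta_t,V_t)$ be the plan used at step $t$, and let $N$ be the number of refreshes in $T$ steps. We shall use six events, each of which fails with probability at most $e^{-\ell}\le\delta/(8T)$.

\medskip\noindent\textbf{Step 1: optimism.}
Let $(\pi,w)$ be a certificate of level $\theta$. Fix a state $s$ where $\pi$ does not reset, and an interval of outcomes of $(s,\pi(s))$. By the third inequality of \eqref{eq:mgf} and Markov's inequality, the sum of $\psi(x_s^{\theta,w})$ over the interval is below $-3\ell/\eta$ with probability at most $e^{-3\ell}$. There are at most $ST^2\le e^{2\ell}$ choices. The first event is that this happens for none of them.

Suppose $\theta\ge B/T$. Round $w$ down to $w^\circ\in\cG^{\cS}$, and round $\theta-B/T$ down to $\theta^\circ\in\Theta$. Then $x_s^{\theta^\circ,w^\circ}\ge x_s^{\theta,w}$ pointwise, and the reset inequality is preserved. So $(\theta^\circ,w^\circ)$ is feasible at all times, which gives
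\begin{equation}\label{eq:optimism}
\theta_t\ge\theta-2B/T\qquad\text{for all }t.
\end{equation}
If $\theta<B/T$, this holds trivially.

\medskip\noindent\textbf{Step 2: decomposition.}
Let
\[
X_t:=R_t-\lambda\mathbf 1[A_t=\reset]-\theta_t+V_t(S_{t+1})-V_t(S_t).
\]
At a reset, $X_t\ge0$ by plausibility, and we set $e_t:=0$. Otherwise let $\mu_t$ be the value of $\mu(X_t)$ conditional on the history up to the choice of $A_t$, and set $e_t:=\max\{0,-\mu_t\}\le2.5B$.

By the second inequality of \eqref{eq:mgf}, $\exp(-\eta\sum_{t<n}(X_t+e_t))$ is a supermartingale. The second event is that it never exceeds $e^\ell$. On this event, for all $n\le T$,
\begin{align}
&\sum_{t<n}\big(\theta_t-R_t+\lambda\mathbf 1[A_t=\reset]\big)\notag\\
&\quad=\sum_{t<n}\big(V_t(S_{t+1})-V_t(S_t)\big)-\sum_{t<n}X_t\notag\\
&\quad\triangleright\text{The first sum telescopes between changes of plan}\notag\\
&\quad\le(N+1)B+\frac\ell\eta+\sum_{t<T}e_t.\label{eq:decomp}
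\end{align}

\medskip\noindent\textbf{Step 3: the number of refreshes.}
The successive batch sizes of a pair form a Markov chain with $n_0=0$ and $n_1=1$. Given $n_i$, the size $n_{i+1}$ is geometric with parameter $q=1/(16n_i+1)$. It stochastically dominates a uniform variable on $[0,1/q]$. So for $i\ge1$,
\[
\E\big[n_{i+1}^{-1/2}\,\big|\,n_i\big]\le2\sqrt q\le\tfrac12n_i^{-1/2}.
\]
Hence $\Prob[n_{i+1}\le T]\le\sqrt T\,2^{-i}$. A pair can be refreshed $i+1$ times in $T$ steps only if $n_{i+1}\le T$. Taking $i=\lceil3\ell\rceil\le4\ell$ and a union bound over pairs gives the third event,
\begin{equation}\label{eq:refreshes}
N\le4SA\ell .
\end{equation}

\medskip\noindent\textbf{Step 4: overfit at the moments of discarding.}
For an interval $\cD$ of outcomes of $(s,a)$, define the \emph{overfit}
\[
Z(\cD;\theta,V):=\sum_{(r,s')\in\cD}\psi\big(x_s^{\theta,V}(r,s')\big)-|\cD|\,\mu\big(x_s^{\theta,V}\big),
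\]
where $\mu$ is computed under $\nu_{s,a}$. For a fixed interval and fixed $(\theta,V)$, the first inequality of \eqref{eq:mgf} gives
\begin{equation}\label{eq:overfit}
\E e^{\eta Z(\cD;\theta,V)}\le1 .
\end{equation}

A \emph{profile} of length $m$ lists, for each of $m$ successive refreshes, the pair refreshed and the size in $\{1,\dots,T\}$ of its new batch. There are at most $(SAT)^m$ profiles. Fix one deterministically, without conditioning on the event that the algorithm follows it. The profile specifies which interval of outcomes each pair holds just before the $i$-th refresh.

Let $\cD_i$ be the interval discarded at the $i$-th refresh, which may be empty. Let $\mathcal L_i$ be the list of Lemma~\ref{lem:plan} for the state being refreshed, computed from the intervals that the other states hold at that moment. Define
\[
\xi_i:=\max\Big\{0,\ \max_{(\theta,V)\in\mathcal L_i}Z(\cD_i;\theta,V)\Big\}.
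\]
The list $\mathcal L_i$ does not involve the outcomes in $\cD_i$. By \eqref{eq:overfit},
\[
\E\big[e^{\eta\xi_i}\,\big|\,\text{all outcomes outside }\cD_i\big]\le1+(T+1)^2\le e^{2\ell}.
\]
For $j>i$, the variable $\xi_j$ does not involve $\cD_i$ either, because no pair holds $\cD_i$ after the $i$-th refresh. We may therefore integrate out $\cD_1$, then $\cD_2$, and so on, to obtain
\[
\E\exp\Big(\eta\sum_{i\le m}\xi_i\Big)\le e^{2\ell m}.
\]
The fourth event is that $\eta\sum_{i\le m}\xi_i\le4\ell m$ for every $m\ge1$ and every profile of length $m$. It fails with probability at most
\[
\sum_{m\ge1}(SAT)^me^{-2\ell m}\le\sum_{m\ge1}2^{-m}e^{-\ell m}\le e^{-\ell}.
\]

We apply this event to the profile that actually occurs. At a step $t$ without a reset, let $Z_t$ be the positive part of the overfit of $(\theta_t,V_t)$ on the current batch of $(S_t,A_t)$. Let $I_t$ indicate a refresh at step $t$. At a reset put $Z_t=I_t=0$. If the $i$-th refresh occurs at step $t$, then $(\theta_t,V_t)\in\mathcal L_i$ by Lemma~\ref{lem:plan}, so $Z_t\le\xi_i$. Hence
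\begin{equation}\label{eq:discard}
\eta\sum_{t<T}I_tZ_t\le4\ell N .
\end{equation}

\medskip\noindent\textbf{Step 5: from the moments of discarding to all steps.}
At a step without a reset, let $m_t$ be the size of the current batch of $(S_t,A_t)$. Put $q_t:=1/(16m_t+1)$ and $Y_t:=\eta e_t/q_t$. At a reset put $q_t=Y_t=0$. Plausibility of $A_t$ gives $m_te_t\le3\ell/\eta+Z_t$. Since also $\eta e_t\le\ell$,
\begin{equation}\label{eq:Y}
Y_t\le49\ell+16\eta Z_t .
\end{equation}

We need a crude bound on each single $Y_t$. There are at most $SAT^2(T+1)^{S+1}\le e^{(S+3)\ell}$ choices of a pair, an interval and a grid point $(\theta,V)$. By \eqref{eq:overfit}, we may take as the fifth event that $\eta Z\le(S+4)\ell$ for all of them. On this event $Y_t\le y:=37SA\ell$ for all $t$.

The variable $\bar Y_t:=\min\{Y_t/y,1\}$ is determined before the refresh decision at step $t$, and $I_t$ is conditionally Bernoulli with mean $q_t$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, the process $\exp\sum_{t<n}(q_t\bar Y_t/2-I_t\bar Y_t)$ is a supermartingale. The sixth event is that it never exceeds $e^\ell$. On all six events,
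\begin{align*}
\eta\sum_{t<T}e_t=\sum_{t<T}q_tY_t
&\le2\sum_{t<T}I_tY_t+2y\ell\\
&\triangleright\text{By \eqref{eq:Y} and \eqref{eq:discard}}\\
&\le2(49+64)\ell N+74SA\ell^2\\
&\triangleright\text{By \eqref{eq:refreshes}}\\
&\le978\,SA\ell^2 .
\end{align*}
By \eqref{eq:optimism} and \eqref{eq:decomp}, the left side of \eqref{eq:priced} is at most
\[
\big(2+4SA\ell+1+18\ell+18\cdot978\,SA\ell^2\big)B\le18000\,SA\ell^2B .
\]
The total failure probability is at most $6e^{-\ell}\le\delta/T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}\label{sec:proof-match}

\begin{proof}
The bound on resets holds by construction. Let $\bar\theta:=\max\{0,\theta-6H/B\}$. For each stage $j$, Lemma~\ref{lem:cert} gives a certificate for $(B_j,\lambda_j)$ of level at least $\bar\theta-B_j/T$. Each stage begins at $s_0$ with a fresh learner, and there are at most $J\le T$ stages. So \eqref{eq:priced} holds in all stages with probability at least $1-\delta$.

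Let $F_j$ be the sum of $\bar\theta-R_t$ over stage $j$, and let $N_j$ be the number of resets in that stage. Since \eqref{eq:priced} holds at every time,
\[
F_j\le(\Gamma+1)B_j-\lambda_jN_j .
\]
If $N_j=Q$, then $\lambda_jN_j\ge2(\Gamma+1)B_j$, so $F_j\le-(\Gamma+1)B_j$. As $F_j\ge-T$, this requires
\begin{equation}\label{eq:quota}
(\Gamma+1)B_j\le T .
\end{equation}
This fails for $j=J-1$, so the last line of Algorithm~\ref{alg:budget} is never reached. If $j^*$ is the last stage started, then
\[
\sum_{j\le j^*}F_j\le(\Gamma+1)\Big(B_{j^*}-\sum_{j<j^*}B_j\Big)=(\Gamma+1)B .
\]
The claim follows from $T\theta\le T\bar\theta+6HT/B$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regret}}

\begin{proof}
Write $H=H^\pi$. If $B<200H$, the bound exceeds $T$. Otherwise $k':=\min\{k,B/(100H)\}\ge2$. The policy given by Lemma~\ref{lem:gain} for $k'$ meets the conditions of Theorem~\ref{thm:match}. Its level is below $g^\pi(s_0)$ by at most
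\[
\frac{\Delta^\pi}{k'-1}\le\frac{2\Delta^\pi}{k'}\le\frac{2\Delta^\pi}{k}+\frac{200H}{B}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lock}}

\begin{proof}
Let $n:=\lfloor(S-3)/m\rfloor\ge15$. The MDP has the state $s_0$, an absorbing goal, an absorbing trap, and $m$ trees with $n$ nodes each. Any leftover states lead to the trap. Actions in $\cA$ pay $1$ at the goal and $0$ elsewhere.

From $s_0$, every action in $\cA$ leads to the root of the first tree with probability $q$, and otherwise to the trap. In each tree the nodes are $0,\dots,n-1$. Action $a\in\{1,\dots,A\}$ at node $i$ leads to node $Ai+a$ if that node exists. Otherwise we call $(i,a)$ a \emph{door}. Each tree has $d=n(A-1)+1\ge16$ doors, and
\[
md\ge(S-4m)A/2\ge SA/3 .
\]
One door of each tree is correct. It leads to the next root, or to the goal from the last tree. The other doors lead to the trap.

The correct path from $s_0$ to the goal has at most $H_m$ steps. Following it is optimal and has gain $q$ at $s_0$. Its bias lies in $[-H_m,0]$ on the path and is $0$ elsewhere. This proves part 1.

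For part 2, follow the path, stay at the goal, and reset elsewhere. This policy never resets with probability $q$. Take $\varphi$ to be $H_m$ minus the distance to the goal on the path, and $H_m$ off the path. The shaped reward is at least $1$ wherever the policy does not reset.

For part 3, choose the correct doors independently and uniformly. Draw in advance the internal randomness of the algorithm and the transitions out of $s_0$ for all $K+1$ possible starts. Let $N\sim\mathrm{Binomial}(K+1,q)$ count the starts that would enter the first tree, and condition on these draws.

Consider a choice of doors for which the algorithm reaches the goal. Let $f_i$ count its attempts at wrong doors of tree $i$ before it first takes the correct one. Each such attempt uses a separate start, so $\sum_if_i\le N$. The vector $(f_i)$ determines the correct doors: simulate the algorithm and declare its $(f_i+1)$-th attempt in tree $i$ to be correct. Thus at most $\binom{N+m}{m}$ of the $d^m$ choices succeed, and
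\begin{align*}
\Prob[\text{the goal is reached}]&\le d^{-m}\,\E\binom{N+m}{m}\\
&\triangleright\text{Use $\tbinom{N+m}{m}z^m\le(1+z)^{N+m}$ with $z=4/d\le1/4$}\\
&\le(5/16)^m\,\E(1+4/d)^N\\
&\le(5/16)^m\,e^{4(K+1)q/d}\\
&\triangleright\text{Use $(K+1)q\le SA/48\le md/16$}\\
&\le\big(5e^{1/4}/16\big)^m\le2^{-m}.
\end{align*}
Some fixed choice of doors satisfies the same bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:steps}}

\begin{proof}
Let $n:=\lfloor(S-1)/3\rfloor$, $d:=nA\ge SA/4\ge24$ and $p:=1/H\le1/4$. Set
\[
\varepsilon:=\min\Big\{1,\frac{d}{6912\,p\rho}\Big\},\qquad\theta_0:=\frac12+\frac{\varepsilon}{12}.
\]
From $s_0$, one action leads to an absorbing state with reward $\theta_0$. The other actions lead to a balanced binary tree with deterministic moves and $n$ leaves, which we call low states. Each low state has its own high state. Leftover states are unreachable and absorbing. High states pay $1$, and all unspecified rewards are $0$.

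In $M_0$, every action in $\cA$ moves from a low state to its high state, or back, with probability $p$, and otherwise stays in place. There are $d$ pairs of a low state and an action. In $M_j$, the $j$-th pair moves up with probability $p(1+\varepsilon)$ instead.

In $M_0$ it is optimal to enter the absorbing state at once, so $g^*=\theta_0$ and $H^\pi=1$. In $M_j$ we have $g^*=(1+\varepsilon)/(2+\varepsilon)\ge\theta_0+\varepsilon/12$. A two-state subchain with gain $g\ge1/2$ has biases $-g(1-g)H$ and $(1-g)^2H$, both in $[-H/4,H/4]$. The path through the tree lowers the bias by at most $1+\log_2S\le H/2$. This proves parts 1 and 2.

Let $N_{\rm lo}$ and $N_{\rm hi}$ count the actions in $\cA$ taken at low and high states. Let $N_j$ count the plays of the $j$-th pair, and write $\E_j$ for expectation in $M_j$. Moves from a high state to its low state cannot outnumber moves up. So $\E_jN_{\rm hi}\le\E_jN_{\rm lo}+\varepsilon\E_jN_j$, where the last term is absent in $M_0$. The total reward is at most
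\[
N_{\rm hi}+\theta_0(T-N_{\rm lo}-N_{\rm hi})\le\theta_0T+\frac{N_{\rm hi}-N_{\rm lo}}2-\frac{\varepsilon}{12}N_{\rm lo}.
\]
Consequently
\[
\E_0[\Reg]\ge\frac\varepsilon{12}\E_0N_{\rm lo},\qquad
\E_j[\Reg]\ge\frac{\varepsilon T}{12}-\frac\varepsilon2\E_jN_j\quad(j\ge1).
\]
Choose $j$ to minimize $\E_0N_j$. Then $\E_0N_j\le\min\{T,12\rho/\varepsilon\}/d$. By the chain rule, the relative entropy of the history in $M_0$ with respect to $M_j$ is at most $2p\varepsilon^2\E_0N_j$. Pinsker's inequality gives
\[
\E_jN_j\le\frac Td+T\sqrt{\frac{12p\varepsilon\rho}{d}}\le\frac T{12}.
\]
Hence $\E_j[\Reg]\ge\varepsilon T/24$, which proves part 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{sec:proof-minimax}

\begin{proof}
\emph{Part 1.} Use Algorithm~\ref{alg:priced} inside Algorithm~\ref{alg:budget}, with
\[
k:=\frac{K}{65(\Gamma+1)J},\qquad B:=\sqrt{HT/\Gamma}.
\]
If $k\ge2$ and $B\ge1$, then $JQ\le K$. Corollary~\ref{cor:regret} for an optimal policy gives
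\begin{equation}\label{eq:general}
\Reg=O\Big(\sqrt{H\Gamma T}+\frac{\Gamma T\log T}{K+1}\Big).
\end{equation}
If $k<2$ or $B<1$, the expression on the right is at least a constant multiple of $T$. Any algorithm without resets then satisfies \eqref{eq:general}. Now substitute $\Gamma=18000\,SA\ell^2$.

\emph{Part 2.} First let $H\ge H_*$. The assumptions imply $S\ge48$ and $H\ge2+2\log_2S$. Theorem~\ref{thm:steps} with $\rho=\sqrt{HSAT}$ shows that $\mathfrak R$ is at least a constant multiple of $\min\{T,\sqrt{HSAT}\}$.

Next apply Theorem~\ref{thm:lock} with
\[
q:=\min\Big\{1,\frac{SA}{48(K+1)}\Big\},\qquad m:=\lceil\log_2(2/q)\rceil\le\log_2(4K+4).
\]
Then $S\ge18m$ and $H_m\le H_*$. The expected reward is at most $2^{-m}T\le qT/2$, so $\mathfrak R\ge qT/2$. The larger of the two bounds gives the claim.

If $H<H_*$, multiply the rewards of the instances for $H_*$ by $H/H_*$. Biases and regrets scale by the same factor. The matching upper bound on $\mathfrak R$ is part 1 with $\delta=1/T$, together with $\Reg\le T$.

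\emph{Part 3.} We claim that an optimal policy $\pi$ in a hazardous MDP has $\Delta^\pi=0$. The gain of a state is an average of the gains of the recurrent classes reachable from it. So if $\Delta^\pi>0$, some recurrent class of $\pi$ is reachable from $s_0$ and has gain above $g^*$. Follow $\pi$ at the states from which it can reach this class, and reset elsewhere. This policy enters the class almost surely and has gain above $g^*$, a contradiction. Hence the last term of Corollary~\ref{cor:regret} vanishes, and $k\ge2$ suffices.

For the converse, take $m=1$ and $q=1$ in Theorem~\ref{thm:lock}. That MDP is hazardous because $g^*=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:noreset}}

\begin{proof}
Run the argument of Appendix~\ref{sec:proof-match} with $\bar\theta=0$ and the certificate of level $0$. On the six events of each stage, \eqref{eq:quota} and $B\le T$ show that every stage started has $B_j\le T$. Fix such a stage and write $B,\lambda$ for its parameters. Then $B/T\le1$, $B\ge200D$ and $\lambda>4D+1$.

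Let $\pi$ be the given policy and $f:U\to[0,D]$ its expected hitting time of $s_0$. Put $\phi:=-4f+16f^2/B\in[-4D,0]$. At $s\in U\setminus\{s_0\}$ we have $\E[\partial f]=-1$, so
\[
\E[\partial\phi]\ge3+\frac{16}B\E[(\partial f)^2],\qquad|\partial\phi|\le4|\partial f| .
\]
Thus $x:=\partial\phi-2$ satisfies $|x|\le2B$ and $\E[x-x^2/(2B)]\ge1-4/B\ge0$. As in Step 1 of Appendix~\ref{sec:proof-priced}, with probability at least $1-e^{-\ell}$, the sum of $\psi(x)$ is at least $-54B\ell$ on every batch of every such pair $(s,\pi(s))$.

Suppose that $\reset$ is plausible at some $s_1\in U$ for the plan $(\theta,V)$. Then $V(s_0)>V(s_1)+4D+1$. On $U$, let $W$ be $V(s_0)+\phi$ rounded down to $\cG$, and let $W:=0$ elsewhere. Then $V(s_1)<W\le B$ on $U$, and $W(s_0)=V(s_0)$.

At $s\in U\setminus\{s_0\}$, the outcomes of $\pi(s)$ satisfy $x_s^{\theta,W}\ge\partial\phi-2$. So $\pi(s)$ is plausible at $s$ for $W$. By (M), the pair $(\theta,\max\{V,W\})$ is feasible. Its potential exceeds $V$ at $s_1$, which contradicts maximality. The total failure probability is at most $7Je^{-\ell}\le\delta$.
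\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

\begin{proof}
Let $L:=\log(3T|\cM|/\delta)$ and $d:=d(\cM)$, and let $M^*$ be the true MDP. The learner works in epochs. At the start of an epoch it keeps the models whose likelihood is at least $e^{-L}$ times the largest. Among these models and their certificates it picks one of the highest level, which exists by compactness. It follows the policy of that certificate until the sum of $\sigma_t$ within the epoch reaches $1$. There are at most $d+1$ epochs, and $\sigma_t$ sums to at most $2$ in each.

Let $\Lambda_t(M)$ be the likelihood ratio of $M$ to $M^*$ after $t$ steps, and let $h_t(M):=h_{(S_t,A_t)}(M,M^*)$. Both $\Lambda_t(M)$ and $\sqrt{\Lambda_t(M)}\exp\sum_{i<t}h_i(M)$ are supermartingales. With probability at least $1-2\delta/(3T)$, none of them ever exceeds $e^L$. Then $M^*$ is always kept, so the chosen level is at least that of any true certificate. Also, a model $M$ kept at time $t$ has $\Lambda_t(M)\ge e^{-L}$, and hence $\sum_{i<t}h_i(M)\le1.5L$.

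For the chosen model $M$, the quantity $1+\sum_{i<t}h_i(M)$ grows by a factor of at most $1+\sigma_t$ per step. So $h_t(M)$ sums to at most $(e^2-1)(1+1.5L)\le16L$ over the epoch.

At a step without a reset, let $x$ be the residual of the chosen certificate. Let $\E$ and $\E'$ be expectations over the outcome under $M^*$ and $M$, and let $\eta,\mu$ be as in Appendix~\ref{sec:proof-priced}. By the Cauchy--Schwarz inequality,
\[
|\E\psi(x)-\E'\psi(x)|\le2\sqrt{h_t(M)\big(\E\psi(x)^2+\E'\psi(x)^2\big)}
\le\frac{h_t(M)}\eta+\eta\E\psi(x)^2+\eta\E'\psi(x)^2 .
\]
With \eqref{eq:psi} and the certificate inequality in $M$, this gives
\[
\mu(x)=\E\Big[\psi(x)+\frac{x^2}{8B}\Big]\ge\E'\Big[x-\frac{3x^2}{8B}\Big]-\frac{h_t(M)}\eta\ge-\frac{h_t(M)}\eta .
\]
Now repeat Step 2 of Appendix~\ref{sec:proof-priced}, with the chosen certificates as plans and $L$ in place of $\ell$. This adds a failure probability of $e^{-L}\le\delta/(3T)$. The left side of \eqref{eq:priced} is at most
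\[
(d+1)B+18BL+18B\cdot16L(d+1)\le310(d+1)LB .
\]
The regret bound is \eqref{eq:general}, whose derivation applies to any priced learner.
\end{proof}

\end{document}
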